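# The optimal number of resolvents for the exponential function of matrices with numerical range in a half-strip

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadrature-based formulas approximate $\exp(A)$ by a linear combination of resolvents of $A$. We determine how many resolvents are needed, in exact arithmetic and with unrestricted nodes and weights, to reach an error $\varepsilon\le 1/2$ in the 2-norm for all matrices whose numerical range lies in the half-strip $\{\operatorname{Re}z\le0,\ |\operatorname{Im}z|\le\beta\}$. With $L=\log(1/\varepsilon)$, the least number is
$$L\,F(\beta/L)+O\big(\log(2+\beta+L)\log(2+\beta/L)\big),$$
uniformly in $\beta$ and $\varepsilon$, where $F$ is given by explicit integrals. The value $F(0)=1/\log 9.28903\ldots$ recovers the rate in the classical "1/9" problem. If $\beta/L\to\infty$ and $L/\log\beta\to\infty$, the number is $\beta/\pi+(4/(3\pi^2)+o(1))L\log(\beta/L)$. The worst-case lower bound remains valid when the nodes and weights may depend on $A$.

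## 1 Introduction

We study approximations of the exponential function of a square matrix $A$ of the form
$$\exp(A)\approx\sum_{j=1}^n c_j(\zeta_jI-A)^{-1}.\tag{1.1}$$
Such formulas arise when quadrature is applied to the Bromwich integral [1, 2] or to a Fourier integral [3]. The resolvents can be computed in parallel, and their number $n$ measures the total work.

For negative semidefinite matrices the optimal $n$ is known. The question is then the "1/9" problem of Cody, Meinardus and Varga [4] on rational approximation of $e^z$ on $(-\infty,0]$. Gonchar and Rakhmanov [5] proved that the best error decays like $(9.28903\ldots)^{-n}$, as Magnus had predicted (see [6]). Aptekarev [7] obtained the strong asymptotics. Infinite sectors have recently been studied by Xue and Zhang [8].

Eigenvalues with large imaginary parts lead to the half-strip
$$S_\beta:=\{z\in\mathbb C\mid \operatorname{Re}z\le0,\ |\operatorname{Im}z|\le\beta\}.$$
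Suzuki and Tanaka [9] integrate along the boundary of a slightly wider half-strip, with the double exponential formula on the horizontal sides and the Gauss–Legendre formula on the vertical side. Suppose that the eigenvalues satisfy $\operatorname{Re}\lambda\le-\eta<0$ and that $\beta\gg\eta$. Their estimate then requires a number of nodes of order $(\beta/\eta)\log(1/\varepsilon)$, and they ask for better formulas. Error control on rectangles is treated in [10]. On the segment $[-i\beta,i\beta]$, Jawecki and Singer [11] showed that unitary approximants of degree $n$ can have error less than 2 exactly when $\beta<(n+1)\pi$. These works do not determine the optimal $n$ for $S_\beta$ in terms of $\beta$ and $\varepsilon$.

In this paper we determine it for all $\beta\ge0$ and $\varepsilon\le1/2$, up to an additive error bounded by the product of two logarithms. The result concerns exact arithmetic, and the weights $c_j$ are not restricted.

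The proof has two ingredients. The first is an explicit contour with the symmetry property of [5]. It turns out that the elliptic integral which solves the problem for $\beta=0$ also solves it for every $\beta$, after composition with a Schwarz–Christoffel map. The second is a quantitative argument that replaces $n$th root asymptotics and is uniform in $\beta/L$. We compress a Hankel form to an $n\times n$ matrix and show that this matrix is close to a scaled Cauchy matrix, apart from a term of rank $O(\log n)$. This gives both bounds at once. The use of Hankel operators in rational approximation goes back to [12, 13, 14]. We also borrow the opening of lenses from the method of Deift and Zhou [15].

The paper is arranged as follows. Section 2 defines the function $F$. Sections 3 and 4 state the results for scalars and for matrices. Section 5 contains the proofs, and Section 6 gives concluding remarks. The constants in $O$, $\lesssim$ and $\asymp$ are absolute, and $C$ denotes an absolute constant that may change from line to line.

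## 2 Integral formula for the rate function

Let $\mathbf K(k)$ and $\mathbf E(k)$ be the complete elliptic integrals. Let $k=0.90890\ldots$ be the root of $\mathbf K=2\mathbf E$, and let $\mathbf K':=\mathbf K(\sqrt{1-k^2})$. We put
$$\varphi:=2\arcsin k\in(\pi/2,\pi),\qquad t_0:=e^{i\varphi},\qquad q(t):=(t-t_0)(t-\bar t_0)=(t-1)^2+4k^2t .$$
For $t>0$ we define
$$U_\pm(t):=\mu\int_t^\infty\frac{d\tau}{\tau^{3/2}\sqrt{q(\pm\tau)}},\qquad\text{where}\quad\frac1\mu:=2k-\int_1^\infty\frac{d\tau}{\tau^{3/2}\sqrt{q(\tau)}}.\tag{2.1}$$
We have $\mu>0$ because $q(\tau)\ge4k^2\tau$. For $a\ge0$ we set
$$\lambda(a):=\frac12\int_a^\infty U_+(t)\sqrt{\frac t{t-a}}\,dt,\tag{2.2}$$
$$\kappa(a):=\frac1{2\pi}\int_0^aU_+(t)\sqrt{\frac t{a-t}}\,dt+\frac1{2\pi}\int_0^\infty U_-(t)\sqrt{\frac t{a+t}}\,dt .\tag{2.3}$$
The function $F$ is defined parametrically by
$$b=\frac{\pi a}{2\lambda(a)},\qquad f(b):=\frac{\kappa(a)}{\lambda(a)},\qquad F(b):=\frac b\pi+f(b).\tag{2.4}$$

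We prove the following properties in Section 5.1.

**Lemma 2.1.** The map $a\mapsto b$ is an increasing bijection of $[0,\infty)$, and the following hold.

1. $f(b)\asymp\log(2+b)$, $\ |bf'(b)|\lesssim f(b)$, and $f(b)=f(0)+O(\sqrt b)$.
2. $F(0)=\mathbf K/(\pi\mathbf K')=1/\log 9.28903\ldots$.
3. $F(b)=b/\pi+\dfrac4{3\pi^2}\log b+O(1)$ for $b\ge1$.
4. $b/F(b)$ increases strictly from $0$ to $\pi$.

## 3 Optimal approximation of the exponential function

Let $E_n(\beta)$ be the infimum of $\sup_{z\in S_\beta}|e^z-r(z)|$ over all rational functions $r$ of degree at most $n$. Let $N(\beta,\varepsilon)$ be the least degree of a rational function for which this supremum is at most $\varepsilon$. We write
$$L:=\log(1/\varepsilon),\qquad \Delta(\beta,L):=\log(2+\beta+L)\,\log(2+\beta/L).$$
Our main theorem is proved in Sections 5.2–5.6.

**Theorem 3.1.** There is an absolute constant $C$ such that, for all $\beta\ge0$ and $0<\varepsilon\le1/2$,
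$$\big|N(\beta,\varepsilon)-L\,F(\beta/L)\big|\le C\,\Delta(\beta,L).\tag{3.1}$$
The upper bound is achieved by a function $\sum_jc_j/(\zeta_j-z)$ with distinct $\zeta_j\notin S_\beta$.

Since $LF(\beta/L)\asymp\beta+L$, it follows that $N(\beta,\varepsilon)/(LF(\beta/L))\to1$ whenever $\beta+L\to\infty$. Two regimes deserve separate statements, which we derive in Section 5.7.

**Corollary 3.2.**

1. Let $b\ge0$ and suppose that $\beta_n/n\to b/F(b)$. Then $E_n(\beta_n)^{1/n}\to\exp(-1/F(b))$. In particular, the limit is $1/9.28903\ldots$ if $\beta_n=o(n)$.
2. If $\beta/L\to\infty$ and $L/\log\beta\to\infty$, then
$$N(\beta,\varepsilon)=\frac\beta\pi+\Big(\frac4{3\pi^2}+o(1)\Big)L\log\frac\beta L .$$

**Remark 3.3.** The term $\beta/\pi$ is the number of periods of $e^z$ on the vertical side. For a wide half-strip, accuracy therefore adds to this cost instead of multiplying it. The second term resembles the transition width for time and frequency limiting found by Landau and Widom [16].

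## 4 Optimal approximation of the exponential function of matrices

The matrix version is also proved in Section 5.7.

**Theorem 4.1.** There is an absolute constant $C$ such that the following hold for all $\beta\ge0$ and $0<\varepsilon\le1/2$.

1. There is a formula (1.1) with $n\le LF(\beta/L)+C\Delta(\beta,L)$ whose error in the 2-norm is at most $\varepsilon$ for every square matrix with numerical range in $S_\beta$.
2. There is a diagonal matrix $A$ with eigenvalues in $S_\beta$ such that every rational function $r$ with $\|\exp(A)-r(A)\|_2\le\varepsilon$ has degree at least $LF(\beta/L)-C\Delta(\beta,L)$.

**Remark 4.2.** No gap between the spectrum and the imaginary axis is required. If the numerical range lies in $S_\beta-\eta$ and $e^\eta\varepsilon\le1/2$, we apply the theorem to $A+\eta I$ and replace $L$ by $L-\eta$. For normal matrices, the assumption concerns only the eigenvalues. Complex conjugate nodes are counted separately.

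## 5 Proofs

### 5.1 Proof of Lemma 2.1

Put
$$Y_\pm(t):=\sqrt t\,U_\pm(t)=\mu\int_1^\infty\tau^{-3/2}q(\pm t\tau)^{-1/2}d\tau .$$
On the real line, $q(x)\asymp1+x^2$ and $|xq'(x)|\lesssim q(x)$. Hence
$$Y_\pm(t)\asymp\frac1{1+t},\qquad|tY_\pm'(t)|\lesssim Y_\pm(t),\qquad Y_\pm(t)=\frac{2\mu}{3t}+O(t^{-2})\quad(t\ge1).$$
Moreover, $Y_+$ is decreasing because $q$ increases on $[0,\infty)$. In terms of $Y_\pm$,
$$2\lambda(a)=\int_0^\infty\frac{Y_+(a+t)}{\sqrt t}dt,\qquad2\pi\kappa(a)=\int_0^a\frac{Y_+(t)}{\sqrt{a-t}}dt+\int_0^\infty\frac{Y_-(t)}{\sqrt{a+t}}dt .$$
Thus $\lambda$ is decreasing, both functions differ from their values at $0$ by $O(\sqrt a)$, and
$$\lambda(a)\asymp(1+a)^{-1/2},\qquad\kappa(a)\asymp(1+a)^{-1/2}\log(2+a).\tag{5.1}$$
It follows that $a\mapsto b$ is an increasing bijection, with $b\asymp a\sqrt{1+a}$ and $d\log b/d\log a\ge1$. The substitution $t=a\tau$ gives $|a\lambda'|\lesssim\lambda$ and $|a\kappa'|\lesssim\kappa$. This proves the first assertion.

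The same substitution in (2.3) shows that $f(b)/b=2\kappa(a)/(\pi a)$ decreases strictly, because $U_\pm$ do. Its limits are $\infty$ and $0$, which proves the fourth assertion.

As $a\to\infty$,
$$\lambda(a)=\frac{\pi\mu}{3\sqrt a}\big(1+O(a^{-1})\big),\qquad\kappa(a)=\frac{2\mu}{3\pi\sqrt a}\big(\log a+O(1)\big).$$
Together with $\log a=\frac23\log b+O(1)$, this gives the third assertion.

Finally, exchanging the order of integration gives
$$\int_0^\infty U_\pm(t)\,dt=\mu\int_0^\infty\frac{d\tau}{\sqrt{\tau q(\pm\tau)}}.$$
With $\tau=\tan^2(\theta/2)$, the right-hand side becomes $2\mu\mathbf K'$ for the plus sign and $2\mu\mathbf K$ for the minus sign. Hence $\lambda(0)=\mu\mathbf K'$ and $\kappa(0)=\mu\mathbf K/\pi$. ∎

### 5.2 Reduction of Theorem 3.1 to a Hankel form

Given $\beta\ge0$ and $L>0$, let $a$ correspond to $b=\beta/L$ in (2.4). Put $\omega:=L/\lambda(a)$ and $n:=LF(\beta/L)$. Then
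$$\beta=\frac{\pi\omega a}2,\qquad L=\omega\lambda(a),\qquad n=\frac\beta\pi+\omega\kappa(a)\asymp\beta+L.\tag{5.2}$$
Let $D:=\mathbb C\setminus S_\beta$. The Schwarz–Christoffel map
$$z=\omega\int_a^t\sqrt{\frac\tau{\tau-a}}\,d\tau\tag{5.3}$$
takes the upper half-plane $\mathbb H$ onto the upper half of $D$. The intervals $(a,\infty)$, $(0,a)$ and $(-\infty,0)$ go to the positive real axis, the segment $(0,i\beta)$ and the upper horizontal side of $S_\beta$, respectively. By reflection, $z$ is a conformal map from the half-plane $\operatorname{Re}w>0$ onto $D$, where
$$w:=\sqrt{t-a}.$$
We regard functions on $D$ as functions of $z$, $t$ or $w$ as convenient.

Let $H^2$ be the Hardy space of $\operatorname{Re}w>0$, with $\|x\|^2=\frac1{2\pi}\int_{\mathbb R}|x(iu)|^2du$. We consider the bilinear form
$$\mathcal H(x,y):=\frac1{2\pi i}\int_{i\mathbb R}x(w)y(w)e^{z(w)}dw\qquad(x,y\in H^2).$$
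Let $\sigma_m(\beta)$ be its distance in norm from the forms of rank at most $m$. We use the theorem of Adamyan, Arov and Krein, transplanted from the disc.

**Theorem 5.1** ([12], [17, Chapter 4]). The number $\sigma_m(\beta)$ is the minimum of $\|e^z-\psi\|_{L^\infty(i\mathbb R)}$ over all $\psi$ that are sums of a bounded analytic function in $\operatorname{Re}w>0$ and a bounded rational function on $i\mathbb R$ with at most $m$ poles, all in $\operatorname{Re}w>0$.

In particular, $\sigma_m(\beta)\le E_m(\beta)$. The main work is the following estimate.

**Proposition 5.2.** There are absolute constants $C$ and $C_1$ with the following property. If $n=LF(\beta/L)$ is an integer, $n\ge2$ and $L\ge C_1\log n$, then there is an integer $d\le C\log n$ such that
$$\sigma_{n-d-1}(\beta)\ge n^{-C}e^{-L},\qquad\sigma_{n+d}(\beta)\le n^Ce^{-L}.$$

*Proof of Theorem 3.1 from Proposition 5.2.* Write $\mathcal N(\beta,L):=LF(\beta/L)$ and $X:=2+\beta+L$. The function $\mathcal N$ is homogeneous of degree one, and Lemma 2.1 gives
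$$|\partial\mathcal N/\partial L|\lesssim\log(2+\beta/L).\tag{5.4}$$
We fix a large constant $C_2$ and then a much larger constant $C_3$. We first assume that $L\ge C_3\log X$.

For the lower bound, put $L_1:=L-C_2\log X$. Choose $\tau\in[1/2,1]$ so that $n:=\tau\mathcal N(\beta,L_1)=\lfloor\mathcal N(\beta,L_1)\rfloor$. Proposition 5.2 for the pair $(\tau\beta,\tau L_1)$ gives
$$E_{n-d-1}(\beta)\ge E_{n-d-1}(\tau\beta)\ge n^{-C}e^{-L_1}>\varepsilon .$$
By (5.4), $N(\beta,\varepsilon)\ge\mathcal N(\beta,L)-C\Delta(\beta,L)$.

For the upper bound, put
$$L_1:=L+C_2\log X,\qquad\beta_1:=(1+1/X)\max\{\beta,1/L\}.$$
The first assertion of Lemma 2.1 gives $\mathcal N(\beta_1,L_1)=\mathcal N(\beta,L)+O(\Delta(\beta,L))$. Choose $\tau\ge1$ so that $n:=\tau\mathcal N(\beta_1,L_1)=\lceil\mathcal N(\beta_1,L_1)\rceil$, and let $S':=S_{\tau\beta_1}$. By Theorem 5.1 and Proposition 5.2, there is a meromorphic function $\psi$ outside $S'$ such that

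- $\psi$ has at most $n+d$ poles and is bounded away from them;
- $|e^z-\psi|\le n^Ce^{-L_1}$ almost everywhere on $\partial S'$.

Put $R:=e^{L_1}$ and $\rho(z):=R/(R-z)$. Let $r$ be the sum of the principal parts of $\psi\rho$ outside $S'$. Then $r(\infty)=0$ and $\deg r\le n+d+1$. Cauchy's theorem, applied inside and outside $S'$, gives
$$e^z\rho(z)-r(z)=\frac1{2\pi i}\int_{\partial S'}\frac{(e^\zeta-\psi(\zeta))\rho(\zeta)}{\zeta-z}\,d\zeta$$
for $z$ in the interior of $S'$.

Let $\eta:=1/(LX)$. Every $z\in S_\beta-\eta$ has distance at least $\eta$ from $\partial S'$, and so
$$\int_{\partial S'}\frac{|\rho(\zeta)|}{|\zeta-z|}|d\zeta|\lesssim\log(R/\eta).$$
Here we use $|\rho|\le1$ where $|\zeta-z|\le R$, and the Cauchy–Schwarz inequality elsewhere. In addition, $|e^z(1-\rho(z))|\le(1+\beta)/R$. Hence $e^\eta r(z-\eta)$ approximates $e^z$ on $S_\beta$ within $\varepsilon/2$ if $C_2$ is large. A small perturbation makes its poles simple.

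Now let $L<C_3\log X$. Then $\mathcal N(\beta,L)=\beta/\pi+O(\Delta(\beta,L))$. The upper bound follows from the previous case, applied with a large multiple of $\log X$ in place of $L$. For the lower bound, the argument of an approximant increases by at least $2\beta-\pi$ along $[-i\beta,i\beta]$. Each zero or pole contributes less than $\pi$. Thus $N(\beta,\varepsilon)\ge\beta/\pi-1/2$. ∎

From now on we work under the assumptions of Proposition 5.2.

### 5.3 Construction of the contour

We continue
$$W(t):=1+U_+(t)$$
from the positive real axis to $\mathbb H$, cut along the ray $t_0[1,\infty)$. This function does not depend on $\beta$ or $L$. Integrating along the unit circle and substituting $\sin(\theta/2)=k\sin\vartheta$, we get
$$\int_1^{t_0}\frac{d\tau}{\tau^{3/2}\sqrt{q(\tau)}}=\int_0^\varphi\frac{(\sin\theta+i\cos\theta)\,d\theta}{\sqrt{2\cos\theta-2\cos\varphi}}=2k+i(2\mathbf E-\mathbf K)=2k .$$
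By (2.1), $W(t_0)=0$. Thus $W$ has a square-root zero at $t_0$ and changes sign across the cut. At infinity, $W=1+O(|t|^{-3/2})$ to the right of the cut and $W=-1+O(|t|^{-3/2})$ to the left. Integrating $W'$ from $-\infty$ gives
$$W(-t)=-1-iU_-(t)\qquad(t>0).$$

We define
$$\Phi(t):=\int_{t_0}^tW\,dz .$$
It also changes sign across the cut. To find $\Phi(a)$, we pass from $a$ to infinity in both directions along the real axis. By (2.2), (2.3) and (5.2),
$$\lim_{t\to+\infty}(\Phi-z)=\Phi(a)+2L,\qquad\lim_{t\to-\infty}(\Phi+z)=\Phi(a)+2\pi in .$$
These limits hold throughout the respective sides of the cut, so each is the negative of the other. Therefore
$$\Phi(a)=-L-i\pi n .$$
The boundary values of $\Phi$ are now as follows.

- On $[a,\infty)$, we have $\operatorname{Im}\Phi=-\pi n$, and $\operatorname{Re}\Phi$ increases from $-L$ to $\infty$.
- On $(-\infty,a]$, we have $\operatorname{Re}(\Phi+z)=-L$, and $\operatorname{Im}\Phi$ increases strictly as $t$ decreases.

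In particular, $\Phi((-\infty,0])$ is the graph of an increasing function $G$ on $[-L,\infty)$. On the real axis, $\operatorname{Re}\Phi$ has exactly two zeros, $t_1<0$ and $t_2>a$, and both are simple.

**Lemma 5.3.** The set $\{\operatorname{Re}\Phi=0\}$ in $\mathbb H$ consists of three arcs joining $t_0$ to $t_1$, $t_2$ and $\infty$. Move the cut to the arc from $t_0$ to $t_2$, keeping the values of $\Phi$ on $(-\infty,a]$. Let $\Omega_1$, $\Omega_2$ and $\Omega_3$ be the complementary regions adjacent to $(t_1,t_2)$, $(t_2,\infty)$ and $(-\infty,t_1)$, respectively. Then $\Phi$ maps them conformally onto
$$\begin{aligned}\Phi(\Omega_1)&=\{x+iy\mid-L<x<0,\ -\pi n<y<G(x)\},\\ \Phi(\Omega_2)&=\{x+iy\mid x<0,\ y<\pi n\},\\ \Phi(\Omega_3)&=\{x+iy\mid x>0,\ y<G(x)\}.\end{aligned}$$
Moreover, $\Phi+z\to-L+i\pi n$ as $t\to\infty$ in $\overline{\mathbb H}$.

*Proof.* The function $|\operatorname{Re}\Phi|$ is single-valued and subharmonic in $\mathbb H$. Its zero set therefore contains no closed curve. Three arcs of this set meet at $t_0$, and at least four would meet at any other critical point on it.

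The set reaches the real axis only in one arc at $t_1$ and one arc at $t_2$. Near infinity, $\pm\Phi=-z-L+i\pi n+o(1)$ and $\pm d\Phi/dz\to-1$, so the set is a single arc there. It is thus a finite forest with three leaves. Hence it consists of the three arcs stated and contains no other critical point.

Along each arc, $\operatorname{Im}\Phi$ is strictly monotone. Each region has angle $2\pi/3$ at $t_0$, which $\Phi$ opens to a half-plane. So $\operatorname{Im}\Phi$ has opposite signs on the two arcs bounding a region. On the cut, it runs from $0$ to $-\pi n$ as seen from $\Omega_1$, and from $0$ to $\pi n$ as seen from $\Omega_2$. It is therefore positive on the arc to $t_1$ and negative on the arc to $\infty$.

Together with the boundary values above, this shows that $\Phi$ maps the boundary of each region bijectively onto the boundary of the stated domain. Since $\Phi\sim-z$ at infinity, the argument principle applies to the unbounded regions as well. ∎

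We next record uniform estimates. By Lemma 5.3 and the boundary values, $t_0$ is the only zero of $W$. Also $\sqrt t\,W\to2\mu$ as $t\to0$. Since $d\Phi/dw=2\omega\sqrt t\,W$, we have
$$|d\Phi/dw|\asymp\omega(1+|t|)^{1/2}\min\{1,|t-t_0|\}^{1/2}\qquad(t\in\overline{\mathbb H}).$$
Let $w_0:=\sqrt{t_0-a}$. Because $\operatorname{Re}t_0<0$, we have $\operatorname{Im}w_0\asymp\sqrt{1+a}$ and $\operatorname{Re}w_0\asymp1/\sqrt{1+a}$. By (5.1), $\omega\operatorname{Re}w_0\asymp L$. Consequently, for an absolute $\delta\in(0,1/4)$,
$$\Phi=L\,\nu^{3/2}\theta(\nu),\qquad\nu:=\frac{w-w_0}{\operatorname{Re}w_0},\quad|\nu|\le\delta,\tag{5.5}$$
where $\theta$ is analytic and $|\theta|\asymp1$. Since $1+a\lesssim n$, we also have
$$|d\Phi/dw|\le n^C(1+|w|),\qquad|dw/d\Phi|\lesssim1+|\Phi|^{-1/3}.\tag{5.6}$$

By (5.5), $\Phi(\Omega_1)$ and $\Phi(\Omega_3)$ contain the half-discs of radius $cL$ about $0$, with an absolute $c>0$. Thus $G(x)>0$ for $x>-cL$, and $G(0)\ge cL$.

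Put $s:=i\Phi$ in $\Omega_1$ and $s:=-i\Phi$ in $\Omega_2$. This function is analytic across the cut. We extend it by the reflection $s(\bar w)=2\pi n-\overline{s(w)}$. By Lemma 5.3, its inverse $w(s)$ is conformal on $\{0<\operatorname{Re}s<2\pi n,\ |\operatorname{Im}s|<cL\}$.

We set
$$T:=C_0\log n,\qquad\mathcal R:=\{0\le\operatorname{Re}s\le2\pi n,\ |\operatorname{Im}s|\le T\},\qquad\mathcal L:=w(\mathcal R).$$
The large constant $C_0$ is chosen in Section 5.5, and $C_1$ is then taken so large that $T/L$ is small. **All exponents $C$ in Sections 5.3–5.5 are independent of $C_0$, except in the final bound on the rank $d$.** We call $\mathcal L$ the lens.

The arc $\Gamma:=w([0,2\pi n])$ joins $w_0$ to $\bar w_0$. We attach to it the curve $\Phi\in[0,\infty)$ in $\overline{\Omega_3}$ and its complex conjugate, which we call the tails. The resulting contour is denoted by $\widehat\Gamma$. On the tails, $z\to-\infty\pm i\pi n$.

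Finally, let
$$s_j:=\pi(j-\tfrac12),\qquad p_j:=w(s_j)\qquad(j=1,\dots,2n).$$

**Lemma 5.4.** The following estimates hold.

1. On $\mathcal L$, we have $|w|+1/\operatorname{Re}w\le n^C$. On the tails, we have $|w|+1/\operatorname{Re}w\le n^C(1+\Phi)^C$.
2. Every horizontal or vertical segment in $\mathcal R$ has an image of length at most $n^C$.
3. For $s\in\mathcal R$, we have $|w(s)-p_j|\ge n^{-C}\min\{1,|s-s_j|\}$. Points outside $\mathcal L$ have distance at least $n^{-C}$ from $p_j$.

*Proof.* By symmetry we consider the upper half. Integrating the second estimate of (5.6) gives the bounds for $|w|$ and for the lengths.

If $|\Phi|\le2T$, then $\operatorname{Re}w\asymp\operatorname{Re}w_0$ by (5.5). At any other point of the lens or the tail, the local inverse of $\Phi$ extends to a disc of radius one and takes values in $\operatorname{Re}w>0$. The Schwarz lemma gives $\operatorname{Re}w\ge\frac12|dw/d\Phi|$, and the first estimate of (5.6) applies.

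The last assertion follows from Koebe's theorem on the disc $|s-s_j|<1$, since $|w'(s_j)|\ge n^{-C}$. ∎

### 5.4 A Blaschke product on the contour

Put $u_j:=p_{2j-1}$ and $v_j:=p_{2j}$ for $j=1,\dots,n$. We define
$$B_1:=\prod_{j=1}^n\frac{w-u_j}{w+\bar u_j},\qquad B_2:=\prod_{j=1}^n\frac{w-v_j}{w+\bar v_j},\qquad\Psi:=B_1B_2\,e^{z+L}.$$
Because $n$ is an integer, $\xi:=e^\Phi$ is real on the positive real $w$-axis. It extends by reflection to a single-valued function off $\Gamma$. In the lens, $\xi+\xi^{-1}=2\cos s$ and $|\xi|=e^{-|\operatorname{Im}s|}$. We define
$$\Theta:=\begin{cases}\Psi/(2\cos s)&\text{inside }\mathcal L,\\ \Psi\xi&\text{outside }\mathcal L.\end{cases}$$
Let $V$ be the image of the two vertical sides of $\mathcal R$.

**Lemma 5.5.** There is a function $\Theta_0$, analytic on the Riemann sphere outside $V\cup(-\overline V)$, such that $|\Theta_0|\asymp1$ and
$$\Theta=\Theta_0\big(1+O(n^Ce^{-T})\big)\qquad\text{wherever }|\xi|\ge e^{-T/2},$$
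provided that $C_0$ is large.

*Proof.* The function $\Theta$ is analytic and zero-free off $\partial\mathcal L$. On $i\mathbb R$ we have $|\Theta|=1$, because $\operatorname{Re}(\Phi+z)=-L$ there. At infinity, $|\Theta|\to1$ by Lemma 5.3. On $\partial\mathcal L$, the outer boundary value equals the inner one multiplied by $1+\xi^2$.

On $V$ we have $0<\xi\le1$, and on the rest of $\partial\mathcal L$ we have $|\xi|=e^{-T}$. Thus $\log(1+\xi^2)$ is Hölder continuous on this piecewise smooth Jordan curve. With the positive orientation, put
$$h(w):=-\frac1{2\pi i}\oint_{\partial\mathcal L}\frac{\log(1+\xi(v)^2)}{v-w}\,dv .$$
By the Plemelj formulas, $\Theta\exp\big(-h(w)+\overline{h(-\bar w)}\big)$ is analytic in $\operatorname{Re}w>0$. It is bounded, bounded away from zero, and unimodular on $i\mathbb R$. Hence it is a unimodular constant $\gamma$.

Let $h_V$ be the part of $h$ coming from $V$, and set
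$$\Theta_0:=\gamma\exp\big(h_V(w)-\overline{h_V(-\bar w)}\big).$$
The density on $V$ is real and at most $\log2$. So $|\operatorname{Re}h_V(w)|$ is bounded by a constant times the total variation of $\arg(v-w)$ along $V$.

By (5.5), $V$ consists of four arcs of bounded total curvature. On each arc, that variation is at most $\pi$ plus the total curvature. Indeed, between two intersections with a line through $w$, the arc has a tangent parallel to that line. Thus $|\Theta_0|\asymp1$.

On $\partial\mathcal L\setminus V$, the density is $O(e^{-2T})$ and the length is at most $n^C$. By (5.6), points with $\log|\xi|\ge-T/2$ have distance at least $n^{-C}$ from this set. So do all points of the left half-plane, by Lemma 5.4. This gives the error estimate. ∎

It follows that $|\Psi|\lesssim|\cos s|$ on $\Gamma$ and $|\Psi|\lesssim e^{-\Phi}$ on the tails.

Let $x$ be either an element of $H^2$ or a function $1/(w-u_j)$. Let $y$ be either an element of $H^2$ or a function $1/(w-v_l)$. In all cases $B_1x$ and $B_2y$ belong to $H^2$, and
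$$e^L\mathcal H(B_1x,B_2y)=\frac1{2\pi i}\int_{\widehat\Gamma}\Psi\,xy\,dw .\tag{5.7}$$
For rational $x$ and $y$, this follows from Cauchy's theorem, since $e^z$ decays exponentially between $\partial S_\beta$ and the tails. The general case follows by density and the following bound.

For $x\in H^2$ we have $|x(w)|\le\|x\|/\sqrt{2\operatorname{Re}w}$. The poles at $u_j$ and $v_l$ are cancelled by the zeros of $\cos s$. Lemma 5.4 therefore gives
$$|e^L\mathcal H(B_1x,B_2y)|\le n^C\tag{5.8}$$
whenever those of $x$ and $y$ that lie in $H^2$ have norm at most one.

### 5.5 Structure of the compressed matrix

We consider the $n\times n$ matrix
$$M_{jl}:=e^L\mathcal H\Big(\frac{B_1}{w-u_j},\frac{B_2}{w-v_l}\Big).$$
By (5.7) and partial fractions, it is a Loewner matrix:
$$M_{jl}=\frac{J(u_j)-J(v_l)}{u_j-v_l},\qquad J(p):=\frac1{2\pi i}\int_{\widehat\Gamma}\frac{\Psi(w)}{w-p}\,dw .\tag{5.9}$$
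We compare it with the Cauchy matrix $\mathcal C:=\big(1/(u_j-v_l)\big)_{j,l}$.

**Lemma 5.6.** $\|\mathcal C^{-1}\|_2\le n^C$.

*Proof.* Let $P_u$ and $P_v$ be the monic polynomials with zeros $u_j$ and $v_l$. The classical formula for the inverse gives
$$|(\mathcal C^{-1})_{lj}|=\frac1{|u_j-v_l|}\left|\frac{P_v(u_j)}{P_u'(u_j)}\right|\left|\frac{P_u(v_l)}{P_v'(v_l)}\right| .$$
It suffices to show, for each $m$, that
$$\prod_{j\ne m}|p_j-p_m|^{e_j}\le n^C,\qquad e_j:=(-1)^{j-m+1}.$$
The corresponding product for the equally spaced points $s_j$ is $O(n^2)$.

Put
$$\chi(s):=\log\frac{w(s)-p_m}{s-s_m}.$$
This function is analytic inside $\mathcal R$ because $w$ is univalent. By Lemma 5.4 and Cauchy's estimate, $\operatorname{Re}\chi=O(\log n)$. It remains to prove that $\operatorname{Re}\sum_j(-1)^j\chi(s_j)=O(\log n)$. Any bounded number of terms may be omitted.

Let $\mathcal R'$ be the rectangle $\pi\le\operatorname{Re}s\le2\pi n-\pi$, $|\operatorname{Im}s|\le T/2$. Then
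$$\sum_{j=2}^{2n-1}(-1)^j\chi(s_j)=\frac1{2\pi i}\oint_{\partial\mathcal R'}\frac{\chi(s)}{\cos s}\,ds .$$
On the vertical sides, $\cos s=-\cosh(\operatorname{Im}s)$. Their contribution to the real part involves only $\operatorname{Re}\chi$ and is $O(\log n)$.

The bound on $\operatorname{Re}\chi$ gives $\chi'=O(\log n)$ on $\mathcal R'$. Hence $\chi=O(n\log n)$ there for a suitable branch. The horizontal sides contribute $O(n^2e^{-T/2}\log n)$, which is $O(1)$ if $C_0\ge6$. ∎

**Lemma 5.7.** If $C_0$ is a sufficiently large absolute constant, then $M=\widetilde M+M'$, where
$$\|\widetilde M^{-1}\|_2\le n^C,\qquad d:=\operatorname{rank}M'\lesssim\log n .$$

*Proof.* Put $\varrho:=C(T/L)^{2/3}\operatorname{Re}w_0$. By (5.5), we can choose this constant so that the points with $|\Phi|\le2T$ lie within $\varrho/2$ of $w_0$. The four discs of radius $2\varrho$ about $\pm w_0$ and $\pm\bar w_0$ are disjoint because $T/L$ is small. On the disc about $w_0$ we have $|\Phi|\lesssim T$. So these discs contain only $O(T)$ of the points $p_j$, which we call exceptional.

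Let $p_j$ be a point that is not exceptional. On the part $1\le s\le2\pi n-1$ of the integral defining $J(p_j)$, we write
$$\Psi=\Theta e^{is}+\Theta e^{-is}$$
and let the path pass just above $s_j$. Keeping its endpoints fixed, we deform the first term to the three sides of a rectangle reaching $\operatorname{Im}s=T/2$. We deform the second term in the same way to $\operatorname{Im}s=-T/2$. The second deformation crosses the pole at $s_j$. Since $e^{-is_j}=i(-1)^j$, this gives the term
$$\varsigma(-1)^j\Theta(p_j),$$
where $\varsigma\in\{i,-i\}$ does not depend on $j$.

By Lemmas 5.4 and 5.5, the horizontal sides and the parts $\Phi\ge T$ of the tails contribute $O(n^Ce^{-T/2})$. The remaining paths do not depend on $j$ and lie within $\varrho/2$ of $w_0$ or $\bar w_0$. Their contribution is $J_0(p_j)$, where $J_0$ is a Cauchy integral with bounded density over those paths. Thus
$$J(p_j)=J_0(p_j)+\varsigma(-1)^j\Theta_0(p_j)+O(n^Ce^{-T/2}).\tag{5.10}$$

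The function $J_0-\varsigma\Theta_0$ is analytic and $O(n^C)$ outside the four discs of radius $\varrho$, including at infinity. We represent it by Cauchy's formula on the four circles and keep $\lceil T\rceil$ terms of each Laurent series. This gives a rational function $g$ of degree at most $4\lceil T\rceil$ that approximates it within $O(n^C2^{-T})$ outside the discs of radius $2\varrho$.

For $u_j$ and $v_l$ that are not exceptional, (5.9) and (5.10) now give
$$M_{jl}=\frac{g(u_j)-g(v_l)}{u_j-v_l}-\frac{2\varsigma\,\Theta_0(v_l)}{u_j-v_l}+O(n^Ce^{-T/2}).$$
The first term defines a matrix of rank at most $\deg g$. The exceptional rows and columns add rank $O(T)$. Hence $M=\widetilde M+M'$, with $\operatorname{rank}M'\lesssim T$ and
$$\big\|\widetilde M+2\varsigma\,\mathcal C\operatorname{diag}(\Theta_0(v_l))\big\|_2\le n^Ce^{-T/2}=n^{C-C_0/2}.$$
We have $|\Theta_0|\asymp1$, and Lemma 5.6 bounds $\mathcal C^{-1}$. For large $C_0$, the Neumann series therefore gives $\|\widetilde M^{-1}\|_2\le n^C$. ∎

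### 5.6 Proof of Proposition 5.2

Define $F_1,F_2:\mathbb C^n\to H^2$ by
$$F_1\mathbf a:=\sum_j\frac{a_jB_1}{w-u_j},\qquad F_2\mathbf b:=\sum_l\frac{b_lB_2}{w-v_l}.$$
Their norms are at most $n^C$ by Lemma 5.4, and
$$e^L\mathcal H(F_1\mathbf a,F_2\mathbf b)=\mathbf a^{\mathsf T}M\mathbf b .$$
By Lemma 5.7, at least $n-d$ singular values of $M$ are at least $n^{-C}$. It follows that $\sigma_{n-d-1}(\beta)\ge n^{-C}e^{-L}$.

For the upper bound, note that $F_i$ maps $\mathbb C^n$ bijectively onto the orthogonal complement of $B_iH^2$. Any $x,y\in H^2$ can thus be written uniquely as
$$x=F_1\mathbf a+B_1x',\qquad y=F_2\mathbf b+B_2y',$$
with $\|x'\|\le\|x\|$ and $\|y'\|\le\|y\|$. By (5.8),
$$e^L\mathcal H(x,y)=\mathbf a^{\mathsf T}M\mathbf b+\mathbf a^{\mathsf T}Py'+(Qx')^{\mathsf T}\mathbf b+Z(x',y'),$$
where the maps $P,Q:H^2\to\mathbb C^n$ and the form $Z$ have norms at most $n^C$. The right-hand side equals
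$$\mathbf a^{\mathsf T}M'\mathbf b+\big(\mathbf a+\widetilde M^{-\mathsf T}Qx'\big)^{\mathsf T}\widetilde M\big(\mathbf b+\widetilde M^{-1}Py'\big)+\Big[Z(x',y')-(Qx')^{\mathsf T}\widetilde M^{-1}Py'\Big].$$
As forms in $(x,y)$, the first two terms have ranks at most $d$ and $n$. The last term has norm at most $n^C$. Hence $\sigma_{n+d}(\beta)\le n^Ce^{-L}$.

This proves Proposition 5.2 and completes the proof of Theorem 3.1. ∎

### 5.7 Proofs of Corollary 3.2 and Theorem 4.1

*Proof of Corollary 3.2.* Put $x:=b/F(b)$. For fixed $l>0$, Theorem 3.1 gives
$$N(\beta_n,e^{-ln})/n\to lF(x/l).$$
By Lemma 2.1, the limit increases strictly with $l$ and equals $1$ at $l=1/F(b)$. This proves the first assertion. The second follows from the third assertion of Lemma 2.1, because its assumptions imply $\Delta(\beta,L)=o(L\log(\beta/L))$. ∎

*Proof of Theorem 4.1.* Crouzeix and Palencia [18] proved that $\|g(A)\|_2$ is at most $1+\sqrt2$ times the maximum of $|g|$ on the numerical range of $A$, for every $g$ analytic near that set. We apply this to the error of the approximant in Theorem 3.1 with tolerance $\varepsilon/(1+\sqrt2)$. Together with (5.4), this gives the first assertion.

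For the second, let $n=N(\beta,\varepsilon)-1\ge0$; if $N(\beta,\varepsilon)=0$ there is nothing to prove. Take increasing finite subsets of $S_\beta$ with dense union. Suppose that on each of them some quotient $P/Q$ of polynomials of degree at most $n$ has error at most $\varepsilon$.

Normalize the joint coefficient vectors and pass to a convergent subsequence. The limiting pair is nonzero and satisfies $|P-e^zQ|\le\varepsilon|Q|$ on $S_\beta$. Thus $Q\not\equiv0$. After cancellation, $P/Q$ has error at most $\varepsilon$ on $S_\beta$, which contradicts the choice of $n$.

Hence one of the finite sets admits no such approximant. We take its points as the diagonal entries of $A$. ∎

## 6 Concluding remarks

We determined the least number of resolvents for the exponential function of matrices with numerical range in a half-strip, up to the additive remainder in (3.1). One explicit function describes the whole transition from the "1/9" rate to the regime of one resolvent per period.

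Several questions remain. Our approximants come from a Hankel approximation problem rather than a closed formula, and we have not bounded their weights or their rounding errors. The constant in (3.1) is not explicit. Finally, when $L\lesssim\log\beta$, the remainder is at least of the order of the second term $L\log(\beta/L)$. The second-order behaviour for fixed $\varepsilon$ and $\beta\to\infty$ is therefore not determined here.
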